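# How Small Can the Batch in AsyncQVI Be? Limits of Action-Blind Learning in Discounted Markov Decision Processes

Claude

*Autonomous unpublished manuscript*

## Abstract

In this paper, we determine how far the batch size of AsyncQVI (Zeng, Feng and Yin, 2020) can be reduced. AsyncQVI avoids a Q-table by judging an action from one batch of $K$ samples, and it never recognizes that two batches came from the same action. We call such algorithms *action-blind* and allow them unlimited memory and computation.

Consider $S\ge2$ states, $A\ge2$ actions, horizon $H=(1-\gamma)^{-1}\ge2$, uniformly random state-action pairs, and $\varepsilon$ below a small constant times $H$. Given arbitrarily many updates, the least batch size with which an action-blind algorithm can guarantee an $\varepsilon$-optimal policy with probability $1-\delta\ge7/8$ is
$$\Theta\Big(\frac{H^2}{\varepsilon}\log\frac{SA}{\delta}\Big).$$
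For $\varepsilon$-accurate values and $A\ge K^2$, the threshold is only $\Theta(H\log A/\sqrt\varepsilon)$. Beyond a polynomial burn-in, we determine the optimal errors up to constants for every number of updates. In particular, learning a policy in polynomially many updates requires $K=\tilde\Omega(H^3/\varepsilon^2)$.

AsyncQVI, with its update rule unchanged, attains this batch size. This lowers the horizon factor in its sample complexity from $H^5$ to $H^4$. Up to logarithms, no choice of its parameters that keeps both its policy and value guarantees does better.

## 1 Introduction

A discounted Markov decision process (DMDP) has $S$ states, $A$ actions and a discount factor $\gamma$. Action $a$ at state $i$ leads to state $j$ with probability $p^a_{ij}$ and then pays $r^a_{ij}\in[0,1]$. A policy $\pi$ assigns an action to each state. Its expected discounted returns form the vector $\mathbf v^\pi$, and it is $\varepsilon$-optimal if $\|\mathbf v^*-\mathbf v^\pi\|_\infty\le\varepsilon$, where $\mathbf v^*$ is the optimal value vector. A generative model supplies independent transitions from a given pair $(i,a)$.

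The Bellman equation averages over next states before it maximizes over actions. Most algorithms respect this order by keeping an average for every pair. AsyncQVI (Zeng, Feng and Yin, 2020) instead does all its averaging within one update. It draws $K$ samples from a pair, compares their mean backup with the current value of the state, and keeps the larger number. This is why $\mathcal O(S)$ memory suffices.

The cost is a large batch. With $H=(1-\gamma)^{-1}$, the published analysis takes $K=\tilde{\mathcal O}(H^4/\varepsilon^2)$, whereas the heuristic schedule in the same paper caps $K$ at 35. We ask whether a better analysis, a better update rule, or more updates can justify a small batch.

In this paper, we answer this question for all *action-blind* algorithms. These receive $L$ batches from uniformly random pairs, and may store the action behind a batch but may not inspect it. Put
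$$\ell=\log\frac{SA}{\delta},\qquad D=\min\{K,\lceil\log L\rceil\},\qquad \Psi=\sqrt{\frac{H^3D}{K}}+\frac{H^2D}{K}.\tag{1}$$
Suppose $L$ exceeds a fixed polynomial in $S,A,H,K,1/\delta$. Then the worst-case errors at confidence $1-\delta$, capped at $H$, are as follows up to absolute constants.

| Algorithm | Error |
|---|---|
| AsyncQVI without delay, best offset (policy or value) | $\Psi$ |
| Best action-blind algorithm for the policy | $\Psi\,\ell/D$ |
| Best action-blind algorithm for the value, if $A\ge D^2$ | $\Psi\,(\log A/D)^2$ |

Thus longer runs hurt AsyncQVI. They help the best algorithm only logarithmically, and stop helping once $\log L$ reaches $K$. We also show that AsyncQVI needs only $K=\tilde{\mathcal O}(H^3/\varepsilon^2)$ under every partially asynchronous schedule.

**Notation.** Throughout, $S,A,H\ge2$ and $0<\delta\le1/8$. The symbols $\lesssim,\gtrsim,\asymp$ hide absolute constants, and tildes hide logarithms of the parameters. We set $L_0=\lceil(SAHK/\delta)^{C_0}\rceil$ for a sufficiently large absolute constant $C_0$. For $j\sim p^a_{i\cdot}$, let $m_{ia}(\mathbf v)$ and $\sigma_{ia}(\mathbf v)$ be the mean and standard deviation of $r^a_{ij}+\gamma v_j$. Vector inequalities hold componentwise.

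## 2 Related Works

With a generative model, the minimax sample complexity is $\tilde\Theta(SAH^3/\varepsilon^2)$ (Azar et al., 2013; Sidford et al., 2018). Recent work settles it up to constants for oblivious sampling (Zurek and Chen, 2026) and attains it at every accuracy with $\tilde{\mathcal O}(SA)$ memory (arXiv:2612.20059). Li et al. (2024) showed that the exponent of $H$ for Q-learning is four. These methods pool samples by action, and the lower bounds concern the total number of samples rather than the size of a batch. Table 1 compares sample complexities.

*Table 1: Related Results for DMDPs, for Small $\varepsilon$ and Nearly Uniform Selection.*

| Algorithm | Action-blind | Samples | Memory | Reference |
|---|---|---|---|---|
| Variance-reduced QVI | no | $\tilde{\mathcal O}(SAH^3/\varepsilon^2)$ | $\mathcal O(SA)$ | Sidford et al. (2018) |
| Q-learning | no | $\tilde\Theta(SAH^4/\varepsilon^2)$ | $\mathcal O(SA)$ | Li et al. (2024) |
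| AsyncQVI | yes | $\tilde{\mathcal O}(SAH^5/\varepsilon^2)$ | $\mathcal O(S)$ | Zeng et al. (2020) |
| AsyncQVI (policy and value) | yes | $\tilde\Theta(SAH^4/\varepsilon^2)$ | $\mathcal O(S)$ | Corollary 5.3 |

It is well known that maximizing sampled backups confuses lucky transitions with good actions. Kostrikov et al. (2022), for example, keep a separate Q-function for this reason. To our knowledge, the batch size that makes a Q-function unnecessary has not been determined before.

The closest technical works lie outside reinforcement learning. Anari et al. (2018) determined how well $k$ power sums locate the largest of $n$ numbers, and we use their lower bound. Carpentier et al. (2021) estimated the extreme mean of a Gaussian sequence by Chebyshev tests and moment matching. We follow their strategy, and the factor $\log^2A/D^{3/2}$ in our value error is the analogue of their rate. Jamieson et al. (2016) studied searching for a biased coin when every coin is flipped equally often.

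Our setting adds unknown noise laws that differ between actions, and errors that propagate through the Bellman equation. The thresholds that persist for infinitely many updates have no counterpart in the Gaussian model.

We also borrow several standard tools. The total-variance argument and the self-loop instance come from Azar et al. (2013). Using a pilot sample before a polynomial estimator follows Cai and Low (2011). The product used to select actions is a betting process, as in Waudby-Smith and Ramdas (2024).

## 3 Preliminaries

In this section, we recall AsyncQVI, define the class that contains it, and state a lemma used in all our upper bounds.

### 3.1 AsyncQVI

AsyncQVI has parameters $K$, $L$ and an offset $\kappa\in[0,1)$. Zeng et al. take $\kappa=\varepsilon/(4H)$. It starts from $\mathbf v(0)=\mathbf 0$ and the default action 1. Update $t$ reads a possibly stale copy $\hat{\mathbf v}(t)$, draws $K$ fresh samples $(s'_k,r_k)$ from a pair $(i_t,a_t)$, and forms
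$$q_t=\frac1K\sum_{k=1}^K\big(r_k+\gamma\hat v_{s'_k}(t)\big)-\kappa .$$
If $q_t>v_{i_t}$, it sets $(v_{i_t},\pi_{i_t})\gets(q_t,a_t)$.

As in the original analysis, the comparison and the write form one atomic step. The samples are i.i.d. from the selected pair, given that pair, $\hat{\mathbf v}(t)$ and the past.

**Assumption 3.1 (Partial Asynchronism).** Every pair occurs in any $B_1$ consecutive updates. Each coordinate of $\hat{\mathbf v}(t)$ is taken from some $\mathbf v(t')$ with $t-B_2<t'\le t$. We write $B=B_1+B_2-1$.

### 3.2 Action-Blind Algorithms

**Definition 3.2.** Let $L$ pairs $(i_t,a_t)$ be drawn independently and uniformly. An *action-blind* algorithm observes each $i_t$ and $K$ samples from $(i_t,a_t)$, but not $a_t$. It outputs a value estimate or a policy. To output a policy, it names for each state $i$ an update $t$ with $i_t=i$, which sets $\pi_i=a_t$. If it names none, then $\pi_i=1$. Memory, computation and randomization are unrestricted.

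The *policy error* of an algorithm is the infimum of all $\varepsilon$ such that, on every DMDP with parameters $S,A,\gamma$, its policy is $\varepsilon$-optimal with probability at least $1-\delta$. The *value error* is defined likewise from the sup-norm distance to $\mathbf v^*$. Let $\varepsilon_\pi(K,L)$ and $\varepsilon_v(K,L)$ be the infima of these errors over action-blind algorithms. Both are nonincreasing in $L$.

**Remark 3.3 (Scope).** Uniform selection is one of the two rules that Zeng et al. recommend. Under it, AsyncQVI without delay is action-blind. So are variants with learning rates, nonlinear averages, or varying batch sizes at most $K$. Our lower bounds do not cover algorithms that recognize or re-query an action, even those with $\mathcal O(S)$ memory.

### 3.3 Residuals Measured in Standard Deviations

A Bellman residual of $\alpha$ standard deviations costs only $\mathcal O(\alpha H^{3/2})$, even when the deviation is measured at an arbitrary vector. The proof is in Appendix A.

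**Lemma 3.4.** Let $\mathbf v\in[0,H]^S$, $\alpha,\beta\ge0$ and $s\in\{-1,1\}$. Suppose a policy $\pi$ satisfies $s\,(m_{i\pi_i}(\mathbf v)-v_i)\le\alpha\sigma_{i\pi_i}(\mathbf v)+\beta$ for all $i$. Then
$$s\,(\mathbf v^\pi-\mathbf v)\le5\alpha H^{3/2}+2\beta H .$$

## 4 Limits of Action-Blind Algorithms

In this section, we prove lower bounds and give an algorithm that meets them. The proofs are in Appendices B and C.

### 4.1 Lower Bounds

Even an algorithm that knows the DMDP must identify a good action from a single batch. More updates only let it wait for a more convincing batch. The likelihood ratio of $K$ samples is bounded, so the benefit of waiting is bounded too.

**Proposition 4.1 (Policies).** If $L\ge L_0$, then $\varepsilon_\pi(K,L)\gtrsim\min\{H,\Psi\ell/D\}$.

For values, evidence can be pooled across batches. However, the pooled data reveal only about $D$ power sums of the actions' transition probabilities.

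**Proposition 4.2 (Values).** If $L\ge L_0$ and $A>D$, then
$$\varepsilon_v(K,L)\gtrsim\min\Big\{H,\ \Psi\,\frac{\log^2(2A/D)}{D^2}\Big\}.$$

### 4.2 A Matching Algorithm

We turn each batch into two scores: $Z$ detects whether a good action exists, and $W$ selects one. Let
$$d=\lfloor D/50\rfloor,\qquad n=\lfloor K/2\rfloor,\qquad h=9d/n,\qquad M=e^{6d},$$
and suppose $d\ge1$. Given $\mathbf v\in[0,H]^S$ and a level $y\in[0,H+1]$, put $Y_k=r_k+\gamma v_{s'_k}-y$.

The first $n$ samples form a pilot. From their mean $\hat\mu$ and unbiased sample variance $\hat\sigma^2$, set
$$R=2\hat\sigma\sqrt h+5Hh .$$
If $\hat\mu<-R$, put $Z=W=0$. If $\hat\mu>R$, put $Z=W=M$. Otherwise, take $d$ disjoint groups of size $\lfloor n/d\rfloor$ from the next $n$ samples, with means $\bar Y_1,\dots,\bar Y_d$, and compute
$$Z^\circ=\prod_{j=1}^d\Big(1+\frac{\bar Y_j}{\nu_jR}\Big),\qquad W^\circ=\prod_{k=n+1}^{2n}\Big(1+\frac{dY_k}{nR}\Big),\qquad \nu_j=1-\cos\frac{(2j-1)\pi}{2d}.$$
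Then $Z$ and $W$ are these products clipped to $[-M,M]$. Since $d/(nR)\le1/(45H)$, we always have $W\ge0$.

The numbers $\nu_j$ make the mean of $Z^\circ$ a value of the Chebyshev polynomial $T_d$. The pilot scales this polynomial to the noise of the unseen action.

**Lemma 4.3 (Scores).** Let $Y_k$ have mean $\mu$ and standard deviation $\sigma$. Put $\bar R=2\sigma\sqrt h+9Hh$, and let $\theta\in(0,1]$.

(a) Always $\mathbb EZ\ge-2$. If $\mu\le0$, then $\mathbb EZ\le2$. If $\mu\ge\theta\bar R$, then $\mathbb EZ\ge\frac12T_d(1+\theta)-2$.

(b) If $\mu\ge0$, then $\mathbb EW\ge\frac12$. If $\mu\le-\theta\bar R$, then $\mathbb EW\le2e^{-\theta d}$.

**Algorithm 1: Action-Blind Value Iteration with Product Scores**

Set $\tau=K^{-2}$, $J=\lceil SH/\tau\rceil+1$, $N=\lceil2S^2AM^2\log(8SJ/\delta)\rceil$ and $\mathbf v=\mathbf 0$.

1. Run an epoch of $N$ updates. For each state $i$, let $z_i$ be the sum of the scores $Z$ of its batches at level $v_i+\tau$.
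2. For every $i$ with $z_i>3N/S$, set $v_i\gets\min\{H,v_i+\tau\}$. Return to Step 1 if there was such an $i$ and fewer than $J$ epochs have run.
3. Run $N$ more updates. At update $t$, compute $W$ at level $v_{i_t}$ and set $\pi_{i_t}\gets a_t$ with probability $W/M$.
4. Return $\mathbf v$ and $\pi$.

This algorithm is sequential, and its purpose is to show that the lower bounds are tight.

**Proposition 4.4.** If $L\ge L_0$, then
$$\varepsilon_\pi(K,L)\lesssim\min\{H,\Psi\ell/D\},\qquad\varepsilon_v(K,L)\lesssim\min\{H,\Psi\log^2A/D^2\}.$$
Both bounds are attained while storing $\mathcal O(S)$ numbers between updates.

### 4.3 Optimal Errors and Batch Sizes

Combining the three propositions gives our main result.

**Theorem 4.5.** For $L\ge L_0$, the optimal action-blind policy error is
$$\varepsilon_\pi(K,L)\asymp\min\Big\{H,\ \ell\Big(\sqrt{\frac{H^3}{KD}}+\frac{H^2}{K}\Big)\Big\}.$$
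If also $A\ge D^2$, the optimal value error is
$$\varepsilon_v(K,L)\asymp\min\Big\{H,\ \log^2A\,\Big(\sqrt{\frac{H^3}{KD^3}}+\frac{H^2}{KD}\Big)\Big\}.$$

**Corollary 4.6 (Thresholds).** There are absolute constants $c,C>0$ such that the following hold for $0<\varepsilon\le cH$.

(a) If $K\le cH^2\ell/\varepsilon$, then $\varepsilon_\pi(K,L)>\varepsilon$ for every $L$. If $K\ge CH^2\ell/\varepsilon$, the least $L\ge L_0$ with $\varepsilon_\pi(K,L)\le\varepsilon$ satisfies
$$\log L\asymp\log L_0+\frac{H^3\ell^2}{K\varepsilon^2}.$$

(b) Suppose $A\ge K^2$. If $K\le cH\log A/\sqrt\varepsilon$, then $\varepsilon_v(K,L)>\varepsilon$ for every $L$. If $K\ge CH\log A/\sqrt\varepsilon$, the least $L\ge L_0$ with $\varepsilon_v(K,L)\le\varepsilon$ satisfies
$$\log L\asymp\log L_0+\Big(\frac{H^3\log^4A}{K\varepsilon^2}\Big)^{1/3}+\frac{H^2\log^2A}{K\varepsilon}.$$

Up to logarithms, the policy threshold is the square of the value threshold. Between them, an action-blind algorithm can learn $\mathbf v^*$ to accuracy $\varepsilon$ but cannot reliably select an $\varepsilon$-optimal policy.

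## 5 Tight Analysis of AsyncQVI

We now return to AsyncQVI; the proofs are in Appendix D. We analyze its running maximum directly. The key point is that a backup plus or minus a small multiple of its standard deviation is almost monotone in $\mathbf v$. Stale reads therefore do not obstruct Lemma 3.4.

**Theorem 5.1.** Under Assumption 3.1, with probability at least $1-\delta$, both $\|\mathbf v^*-\mathbf v^\pi\|_\infty$ and $\|\mathbf v^*-\mathbf v(L)\|_\infty$ are at most
$$20\sqrt{\frac{H^3\log(2L/\delta)}{K}}+2\kappa H+\gamma^{\lfloor L/B\rfloor}H .$$

The growth with $L$ is real, because the running maximum never forgets a lucky batch.

**Theorem 5.2.** Run AsyncQVI with uniform selection, no delay and $L\ge L_0$. For every $\kappa\in[0,1)$, its policy and value errors are both $\gtrsim\min\{H,\Psi\}$. For $\kappa=0$, both are $\lesssim\min\{H,\Psi\}$.

**Corollary 5.3 (Sample Complexity).** Let $0<\varepsilon<H$. Under Assumption 3.1, take
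$$\kappa=\frac{\varepsilon}{4H},\qquad L=B\Big\lceil H\log\frac{4H}{\varepsilon}\Big\rceil,\qquad K=\Big\lceil\frac{6400H^3}{\varepsilon^2}\log\frac{2L}{\delta}\Big\rceil .$$
With probability at least $1-\delta$, AsyncQVI returns an $\varepsilon$-optimal policy and $\varepsilon$-accurate values from $\tilde{\mathcal O}((B_1+B_2)H^4/\varepsilon^2)$ samples.

Conversely, let $\varepsilon\le cH$, with uniform selection and no delay. Every choice of $(K,L,\kappa)$ whose policy and value errors are both at most $\varepsilon$ has $KL=\tilde\Omega(SAH^4/\varepsilon^2)$.

Uniform selection without delay has $B=\tilde{\mathcal O}(SA)$ with high probability, so the two bounds match.

## 6 Conclusions and Future Work

The batch size of AsyncQVI can be reduced by a factor of $H$. Under uniform selection, no action-blind policy learner with polynomially many updates improves on this by more than logarithms. Exponentially many updates permit smaller batches, down to distinct thresholds for policies and values.

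We have not determined the value error for $A<D^2$. It would also be useful to treat random reshuffling, where the position of a batch within a sweep carries some information about its action.

# Supplementary Material

We use Theorems 3 and 10 of Maurer and Pontil (2009). For $n$ i.i.d. variables in an interval of length $H$, each of the bounds
$$|\hat\mu-\mu|\le\sigma\sqrt{\frac{2x}{n}}+\frac{Hx}{3n},\qquad|\hat\sigma-\sigma|\le H\sqrt{\frac{2x}{n-1}}\tag{2}$$
fails with probability at most $2e^{-x}$. The second requires $n\ge2$. We also use the bound $\mathrm{kl}(a,b)\le(a-b)^2/(b(1-b))$ for Bernoulli relative entropy.

## A Missing Proof of Lemma 3.4

If $\alpha^2H>1$, the claimed bound exceeds $H$ and is trivial. Assume $\alpha^2H\le1$. Let $P$ be the transition matrix of $\pi$. The matrix $G=(I-\gamma P)^{-1}$ is nonnegative with row sums $H$.

Write $\sigma_i=\sigma_{i\pi_i}(\mathbf v^\pi)$. Since $(r+\gamma v_j^\pi)^2\le\gamma(v_j^\pi)^2+2H$, we have
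$$\sigma^2\le\gamma P(\mathbf v^\pi)^2-(\mathbf v^\pi)^2+2H,$$
with squares taken componentwise. Hence $G\sigma^2\le2H^2$, and Cauchy–Schwarz gives $G\sigma\le\sqrt2H^{3/2}$.

Let $\mathbf u=s(\mathbf v^\pi-\mathbf v)\in[-H,H]^S$, and let $\omega_i$ be the standard deviation of $\gamma u_j$ for $j\sim P_{i\cdot}$. The hypothesis and the triangle inequality for standard deviations give
$$u_i\le\gamma(P\mathbf u)_i+\alpha\sigma_i+\alpha\omega_i+\beta .$$
On $[-H,H]$, the function $\phi(x)=x+x^2/(2H)$ is increasing and 2-Lipschitz, and $\phi(\gamma x)\le\gamma\phi(x)$. Moreover, $\phi(\gamma(P\mathbf u)_i)=\mathbb E\phi(\gamma u_j)-\omega_i^2/(2H)$. Therefore
$$\phi(u_i)\le\gamma(P\phi(\mathbf u))_i+2\alpha\sigma_i+2\beta+\Big(2\alpha\omega_i-\frac{\omega_i^2}{2H}\Big).$$
The last bracket is at most $2\alpha^2H$. Applying $G$ yields
$$\mathbf u\le\phi(\mathbf u)\le2\sqrt2\,\alpha H^{3/2}+2\alpha^2H^2+2\beta H\le5\alpha H^{3/2}+2\beta H.\qquad\square$$

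## B Missing Proofs from Section 4.1

Our instances have one absorbing sink with reward 0 and $S-1$ *live* states. At a live state, action $a$ pays 1 and then exits to the sink with probability $p_a$. Otherwise the state is unchanged. Always playing $a$ has value $f(p_a)$, where $f(x)=1/(1-\gamma+\gamma x)$.

Fix $p=1/(2H)\le1/4$. For $0\le\eta\le p$, direct subtraction and $\gamma\ge1/2$ give
$$f(p-\eta)-f(p)\ \ge\ f(p)-f(p+\eta)\ \ge\ H^2\eta/6.\tag{3}$$

**Proof of Proposition 4.1.** At every live state, give action 2 the exit probability $p$ and all other actions $p+\eta$, where
$$\eta=\min\Big\{p,\ \frac{\ell}{40}\max\Big\{\frac1K,\sqrt{\frac{p}{K\log L}}\Big\}\Big\}.$$
Condition on all observations and on the algorithm's random choices. The hidden actions remain independent. If batch $t$ is at a live state and has $X_t$ exits, the posterior odds of $a_t\ne2$ are $(A-1)e^{\lambda(X_t)}$, where
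$$\lambda(X)=X\log\frac{p+\eta}{p}-(K-X)\log\frac{1-p}{1-p-\eta}.$$

We claim that, with probability at least $1/2$, all these batches have $\lambda(X_t)\ge-\ell/8$. The second logarithm is at most $2\eta$, since $p+\eta\le1/2$. At least one of the following cases holds.

*Case 1: $\eta\le\ell/(40K)$.* Then $\lambda(X_t)\ge-2K\eta\ge-\ell/20$ always.

*Case 2: $\eta\le\frac{\ell}{40}\sqrt{p/(K\log L)}$.* The function $\lambda$ is affine, with positive slope at most $2\eta/p$. Since $\ell\le\log L$,
$$\lambda(Kp)=-K\,\mathrm{kl}(p,p+\eta)\ge-2K\eta^2/p\ge-\ell/800 .$$
Each $X_t$ stochastically dominates $\mathrm{Bin}(K,p)$. By Chernoff's bound and a union bound, all of them are at least $Kp-2\sqrt{Kp\log L}$ with probability at least $1-1/L$. On this event, $\lambda(X_t)\ge-\ell/800-\ell/10\ge-\ell/8$. This proves the claim.

Different states must name different batches, and the default action is suboptimal. On the event in the claim, the conditional probability that every live state receives action 2 is therefore at most
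$$\big(1+(A-1)e^{-\ell/8}\big)^{-(S-1)}\le\frac1{1+\xi},\qquad\xi=(S-1)(A-1)e^{-\ell/8}.$$
Here $\xi\ge\frac14(SA)^{7/8}\delta^{1/8}\ge(\delta/4)^{1/8}\ge5\delta$. So some state receives a wrong action with probability at least $\frac12\cdot\frac{5\delta}{1+5\delta}>\delta$.

By (3), that state loses at least
$$H^2\eta/6\asymp\min\Big\{H,\ \frac{\ell H^2}{K}+\ell\sqrt{\frac{H^3}{K\log L}}\Big\}.$$
If $D=\lceil\log L\rceil$, this is the required bound. If $D=K$, then $\Psi\ell/D\le2\ell H^2/K$, and it is again sufficient. $\square$

The next lemma is Theorem 3.2 of Anari et al. (2018), rescaled and rewritten with Newton's identities.

**Lemma B.1.** For $1\le D<A$, there are $\mathbf x,\mathbf y\in[0,1]^A$ such that $\sum_ax_a^j=\sum_ay_a^j$ for $j=1,\dots,D$, $\max_ax_a=1$, and $\max_ay_a\le1-\zeta$, where
$$\zeta\gtrsim\min\{1,\log^2(2A/D)/D^2\}.$$

**Proof of Proposition 4.2.** Set
$$\Delta=\frac1{400}\max\Big\{\sqrt{\frac{pD}K},\frac DK\Big\},\qquad\bar p=p+\Delta\le\frac12.$$
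Then $K\Delta^2/(\bar pD)\le1/400$. To see this, use $\bar p\ge p$ if the first term attains the maximum, and $\bar p\ge\Delta$ otherwise.

Consider the two instances with exit probabilities $\bar p-\Delta x_a$ and $\bar p-\Delta y_a$. By (3), their optimal values differ by at least
$$H^2\min\{p,\Delta\zeta\}/6\gtrsim\min\{H,\Psi\zeta\}.\tag{4}$$

A batch at a live state is a vector $b\in\{0,1\}^K$ of exit indicators. In the first instance, its density with respect to $\mathrm{Bernoulli}(\bar p)^{\otimes K}$ is
$$F_{\mathbf x}(b)=\frac1A\sum_a\prod_{k=1}^K\Big(1-\Delta x_a\frac{b_k-\bar p}{\bar p(1-\bar p)}\Big),$$
and $F_{\mathbf y}$ is analogous. Expand the products over subsets of $\{1,\dots,K\}$. Terms of different subsets are orthogonal under the reference measure, and subsets of size at most $D$ cancel in the difference. Hence
$$\|F_{\mathbf x}-F_{\mathbf y}\|_2^2\le\sum_{j=D+1}^K\binom Kj\Big(\frac{2\Delta^2}{\bar p}\Big)^j\le\sum_{j=D+1}^K\Big(\frac{2eK\Delta^2}{\bar pD}\Big)^j\le e^{-4D}.$$

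If $D=K$, the sums are empty and the two laws coincide. Otherwise $D\ge\log L$, so the laws of all $L$ observations are within total variation $Le^{-2D}/2<1-2\delta$. In either case, every algorithm has value error at least half the gap in (4).

This proves the proposition when $\log(2A/D)\le D$. In the remaining case, $\zeta\gtrsim1$ and $D<\log(2A)\le\log L$. Then $D=K$ and $\Psi\ge H^2$, so (4) is of order $H$. $\square$

## C Missing Proofs from Sections 4.2 and 4.3

**Proof of Lemma 4.3.** Apply (2) with $x=9d$. Except with probability $4e^{-9d}$, the pilot satisfies
$$|\hat\mu-\mu|\le2\sigma\sqrt h+Hh\le R\le\bar R .$$
Call such a pilot good. Bad pilots contribute at most $4e^{-9d}M\le e^{-d}$ in absolute value to either expectation.

Condition on a good pilot with $|\hat\mu|\le R$. Then $|\mu|\le2R$ and $\sigma^2\le nR^2/(36d)$. Since $T_d(1+z)=\prod_j(1+z/\nu_j)$, independence gives
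$$\mathbb EZ^\circ=T_d(1+\mu/R),\qquad\mathbb EW^\circ=\Big(1+\frac{d\mu}{nR}\Big)^n.$$
Each group has at least $n/(2d)$ samples, so $\mathbb E\bar Y_j^2\le9R^2$. Therefore
$$\mathbb E(Z^\circ)^2\le\prod_j(1+3/\nu_j)^2=T_d(4)^2\le64^d,$$
$$\mathbb E(W^\circ)^2\le\Big(\big(1+\tfrac{2d}n\big)^2+\tfrac d{36n}\Big)^n\le e^{4d+d/36}\le64^d .$$
Clipping thus changes either conditional mean by at most $64^d/M\le e^{-d}$.

*Case 1: $\mu\le0$.* A good pilot cannot have $\hat\mu>R$. Since $|T_d|\le1$ on $[-1,1]$, we obtain $|\mathbb EZ|\le1+2e^{-d}\le2$. If $\mu\le-\theta\bar R$, the mean of $W$ given a good pilot is at most $e^{d\mu/R}\le e^{-\theta d}$. Hence $\mathbb EW\le2e^{-\theta d}$.

*Case 2: $\mu\ge0$.* A good pilot cannot have $\hat\mu<-R$, so both conditional means are at least $1-e^{-d}$. This gives $\mathbb EZ\ge-2$ and $\mathbb EW\ge(1-4e^{-9})(1-e^{-1})\ge1/2$.

If moreover $\mu\ge\theta\bar R$, the mean of $Z$ given a good pilot is at least $T_d(1+\theta)-1\ge0$. This also holds when $\hat\mu>R$, because $M\ge T_d(2)$. Averaging over pilots gives $\mathbb EZ\ge\frac12T_d(1+\theta)-2$. $\square$

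**Proof of Proposition 4.4.** Put
$$\theta_v=\Big(\frac{\log_2(24A)}d\Big)^2,\qquad\theta_\pi=\frac{\log(16SA/\delta)}d .$$
If $d=0$ or $\theta_v>1$, then $D\lesssim\log A$. For large $C_0$ this forces $D=K$, so both claimed bounds are of order $H$ and are met by the trivial output. Likewise, the policy bound is trivial if $\theta_\pi>1$. We exclude these cases for the respective bounds. Then $d\asymp D$ and $h\asymp D/K$.

Since $M^2\le2L^{1/4}$ and $L\ge L_0$, Algorithm 1 uses at most $(J+1)N\le L$ updates. Between updates it stores only $\mathbf v$, $\pi$, the sums $z_i$ and counters.

*Values.* Given the past, $z_i$ is a sum of $N$ independent terms in $[-M,M]$. Its mean is $\frac N{SA}\sum_a\mathbb EZ_{ia}$, where $Z_{ia}$ is the score of a batch from $(i,a)$. By Hoeffding's inequality, with probability at least $1-\delta/4$, every $z_i$ in every epoch differs from its mean by less than $N/S$. Work on this event.

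By Lemma 4.3(a), state $i$ is raised only if $m_{ia}(\mathbf v)>v_i+\tau$ for some $a$. Since $m_{ia}$ is monotone, induction gives
$$v_i\le\max_am_{ia}(\mathbf v)\quad\text{for all }i.\tag{5}$$
Hence $\mathbf v\le\mathbf v^*\le H$. There are at most $SH/\tau$ raises, so the last epoch raises no state.

Next, $T_d(1+\theta_v)\ge\frac12(1+\sqrt{\theta_v})^d\ge\frac12 2^{d\sqrt{\theta_v}}=12A$. Write $\bar R_{ia}=2\sigma_{ia}(\mathbf v)\sqrt h+9Hh$. If some action had $m_{ia}(\mathbf v)-v_i-\tau\ge\theta_v\bar R_{ia}$, Lemma 4.3(a) would give $\mathbb Ez_i\ge4N/S$, and state $i$ would be raised. So the final vector satisfies
$$m_{ia}(\mathbf v)-v_i\le\theta_v\bar R_{ia}+\tau\quad\text{for all }i,a.$$
Apply Lemma 3.4 with an optimal policy and $s=1$. Since $\tau H\le H^2/K^2\le\theta_v\Psi$, we obtain $0\le\mathbf v^*-\mathbf v\lesssim\theta_v\Psi$.

*Policies.* By (5) and Lemma 4.3(b), each state has an action with $\mathbb EW_{ia}\ge1/2$. Each update in Step 3 therefore writes to a given state with probability at least $1/(2SAM)$. All states are written with probability at least $1-\delta/4$.

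The updates in Step 3 are i.i.d. Given that state $i$ is written, its last written action thus equals $a$ with probability proportional to $\mathbb EW_{ia}$. By Lemma 4.3(b), this action has $m_{ia}(\mathbf v)-v_i\le-\theta_\pi\bar R_{ia}$ with probability at most $4Ae^{-\theta_\pi d}=\delta/(4S)$.

Outside these failure events, Lemma 3.4 with $s=-1$ gives $\mathbf v-\mathbf v^\pi\lesssim\theta_\pi\Psi$. The total failure probability is at most $3\delta/4$. Finally, $\theta_v+\theta_\pi\le\sqrt{\theta_v}+\theta_\pi\lesssim\ell/D$. $\square$

**Proofs of Theorem 4.5 and Corollary 4.6.** If $A\ge\max\{2,D^2\}$, then $A>D$ and $\log(2A/D)\ge\frac12\log A$. The theorem follows from Propositions 4.1, 4.2 and 4.4.

Because $D\le K$, the two errors are at least of order $\min\{H,\ell H^2/K\}$ and $\min\{H,H^2\log^2A/K^2\}$. Monotonicity extends these bounds to $L<L_0$, which proves the impossibility statements.

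Above the thresholds, solve each bound of Theorem 4.5 for $D$. For policies, it is necessary and sufficient, up to constants, that $D\gtrsim H^3\ell^2/(K\varepsilon^2)$. For values, the condition is
$$D\gtrsim\Big(\frac{H^3\log^4A}{K\varepsilon^2}\Big)^{1/3}+\frac{H^2\log^2A}{K\varepsilon}.$$
For large $C$, each required value of $D$ is at most $K$. It is therefore reached by taking $\log L$ of the same order. $\square$

## D Missing Proofs from Section 5

**Proof of Theorem 5.1.** Let $\alpha=\sqrt{2\log(2L/\delta)/K}$. We may assume $\alpha^2H\le1$, since otherwise the bound exceeds $H$. The iterates are nondecreasing and lie in $[0,H]^S$. By (2), with probability at least $1-\delta$, every update satisfies
$$\big|q_t+\kappa-m_{i_ta_t}(\hat{\mathbf v}(t))\big|\le\alpha\sigma_{i_ta_t}(\hat{\mathbf v}(t))+\alpha^2H/2.\tag{6}$$
The rest of the proof is deterministic on this event.

For any pair, either sign, and vectors with $0\le\mathbf w'-\mathbf w\le2H$, we have
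$$m(\mathbf w')\pm\alpha\sigma(\mathbf w')\ge m(\mathbf w)\pm\alpha\sigma(\mathbf w)-\alpha^2H/2.\tag{7}$$
Indeed, let $Y=\gamma(w'_j-w_j)\in[0,2H]$. The means differ by $\mathbb EY$, while
$$\alpha|\sigma(\mathbf w')-\sigma(\mathbf w)|\le\alpha\sqrt{2H\,\mathbb EY}\le\mathbb EY+\alpha^2H/2.$$

*Upper estimate.* Apply (6) to the last write at state $i$, and then (7) with $\hat{\mathbf v}(t)\le\mathbf v(L)$. This gives
$$v_i(L)\le m_{i\pi_i}(\mathbf v(L))+\alpha\sigma_{i\pi_i}(\mathbf v(L))+\alpha^2H .$$
The inequality also holds at a state that was never written, where $v_i(L)=0$. By Lemma 3.4,
$$\mathbf v(L)-\mathbf v^\pi\le7\alpha H^{3/2}.\tag{8}$$

*Lower estimate.* Let $\pi^*$ be optimal. Brouwer's theorem provides $\mathbf w\in[0,H]^S$ with
$$w_i=\max\big\{0,\ m_{i\pi_i^*}(\mathbf w)-\alpha\sigma_{i\pi_i^*}(\mathbf w)-\alpha^2H-\kappa\big\}.$$
By Lemma 3.4, $\mathbf v^*-\mathbf w\le7\alpha H^{3/2}+2\kappa H$.

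Suppose $\mathbf v(t_0)\ge\mathbf w-b\mathbf 1$ for some $b\in[0,H]$. Every read from time $t_0+B_2-1$ on then satisfies $0\le\hat{\mathbf v}(t)-(\mathbf w-b\mathbf 1)\le2H$. Subtracting $b\mathbf 1$ lowers $m$ by $\gamma b$ and leaves $\sigma$ unchanged. By (6) and (7), any such update of $(i,\pi_i^*)$ leaves
$$v_i\ge\max\{0,q_t\}\ge w_i-\gamma b.$$
Each of these pairs occurs within $B_1$ updates, so $\mathbf v(t_0+B)\ge\mathbf w-\gamma b\mathbf 1$. Starting from $t_0=0$ and $b=H$, we obtain
$$\mathbf v^*-\mathbf v(L)\le7\alpha H^{3/2}+2\kappa H+\gamma^{\lfloor L/B\rfloor}H.\tag{9}$$
Both claims follow from (8), (9), $\mathbf v^\pi\le\mathbf v^*$ and $14\sqrt2<20$. $\square$

**Proof of Theorem 5.2.** By (1), $\min\{H,\Psi\}\asymp\min\{H,\sqrt{H^3\log L/K}\}$.

*Upper bound.* With probability at least $1-\delta/2$, uniform selection satisfies Assumption 3.1 throughout the run with $B=\lceil SA\log(2SAL/\delta)\rceil$. Intersect this event with (6) at confidence $1-\delta/2$, and apply (8) and (9). Since $L\ge L_0$, the term $\gamma^{\lfloor L/B\rfloor}H$ is at most $1/K$, and the bound follows.

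*Lower bound.* With $p$ and $f$ as in Appendix B, put
$$\eta=\min\Big\{p,\frac14\sqrt{\frac{p\log L}K}\Big\},\qquad g=\frac{f(p-\eta)-f(p)}2,\qquad\rho=\frac{f(p)+g}H<1 .$$
By (3), $g\gtrsim\min\{H,\Psi\}$. At a live state $i$, replace action 1 by a *safe* self-loop with reward $\rho$. All other actions are *risky*, with exit probability $p$. Then $v_i^*=\rho H$, and a risky policy loses $g$.

Call a risky batch at $i$ *lucky* if it has exactly $X=\lfloor K(p-\eta)\rfloor$ exits. Since $0\le p-X/K\le\eta+\min\{p,1/K\}$,
$$K\,\mathrm{kl}(X/K,p)\le\tfrac83\big(K\eta^2/p+1\big)\le\tfrac16\log L+3 .$$
A binomial point probability is at least $e^{-K\,\mathrm{kl}(X/K,p)}/(K+1)$. Each update is therefore lucky with probability at least $e^{-3}L^{-1/6}/(2S(K+1))$, independently of the others. As $L\ge L_0$, at least $\sqrt L$ updates are lucky with probability at least $1/2$. Work on this event.

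A lucky update makes $v_i$ at least $1-\kappa+\gamma(1-p+\eta)v_i$, and no update lowers it. Also $H\gamma^{\sqrt L}\le g/2$, because $g\gtrsim K^{-1/2}$ and $L\ge L_0$. Hence
$$v_i(L)\ge(1-\kappa)f(p-\eta)\big(1-\gamma^{\sqrt L}\big)\ge(1-\kappa)(\rho H+g/2).\tag{10}$$
The safe action writes only when $\rho-\kappa+\gamma v_i>v_i$, and it then writes a number below $(\rho-\kappa)H\le(1-\kappa)\rho H$. By (10), the last write is risky. So the policy error is at least $g$.

If $\kappa H\le g/4$, then (10) also gives $v_i(L)-v_i^*\ge g/4$. If $\kappa H>g/4$, use instead a DMDP in which every reward is 1. There $\mathbf v^*=H\mathbf 1$, while the iterates never exceed $(1-\kappa)H$. In both cases the value error is at least $g/4$. $\square$

**Proof of Corollary 5.3.** With the stated parameters, the three terms in Theorem 5.1 are at most $\varepsilon/4$, $\varepsilon/2$ and $\varepsilon/4$.

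For the converse, take a state whose actions are all self-loops, one paying 1 and the others 0. Only the paying action can raise the state's value, by at most 1 per update. The value guarantee requires reaching $H/2$ with probability at least $1/2$. Markov's inequality then gives $L\ge SAH/4$.

We may now assume $K\le H^3/\varepsilon^2$ and $L\le SAH^4/\varepsilon^2$, since otherwise the claim holds. Then $L'=\max\{L,L_0\}$ is polynomial in the parameters. AsyncQVI is action-blind, so $\varepsilon_\pi(K,L')\le\varepsilon$. Proposition 4.1 gives $K\gtrsim H^3\ell^2/(\varepsilon^2\log L')$. Multiplying the bounds on $K$ and $L$ completes the proof. $\square$
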